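\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Closing the Gap between Barron-type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barron norm measures the cost of representing a function by a two-layer ReLU$^s$ network, and the spectral Barron norm is a moment of its Fourier transform. Wu proved that $\delta\|f\|_{\cF_{s-\delta}}\lesssim_s\|f\|_{\cB_s}\lesssim_s\|f\|_{\cF_{s+1}}$, which leaves a gap of one derivative that is unavoidable in this form. We remove the gap in two ways. First, let $f^\sharp$ be the homogeneous extension of $f$ to the cone $\Omega^\sharp$ over the compact input domain $\Omega$. For every function $f$ and every real $s>0$, we prove that
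\[
\|f\|_{\cB_s(\Omega)}\asymp_s\lim_{\delta\to0}\delta\|f^\sharp\|_{\cF_{s-\delta}(\Omega^\sharp)},
\]
with constants independent of the dimension. For smooth activations such as $\tanh$, a similar equivalence holds without a limit. Second, for subanalytic functions, which include finite networks of any depth with the usual activations, no extension is needed: $\cF_{s+1}$ can be replaced by $\cF_s$ in the interior of the domain. On a cube, such a function has the same critical smoothness in both scales, and this number is rational or infinite.
\end{abstract}

\section{Introduction}
A two-layer neural network of possibly infinite width has the form
\begin{equation}\label{eq:net}
f(x)=\int\varphi(w^Tx+b)\dd\nu(w,b),\qquad x\in\Omega,
\end{equation}
where $\varphi$ is the activation function and $\nu$ is a measure on $\RR^d\times\RR$. Throughout, $s>0$ is real and $\Omega\subset\RR^d$ is compact. We place the origin in the convex hull of $\Omega$ and make no other assumption on its shape. The basic activation is the ReLU$^s$ function $\sigma_s(t)=\max(0,t)^s$.

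Barron \cite{Bar} discovered that a finite moment of the Fourier transform allows approximation by two-layer networks at a rate independent of $d$. His condition leads to the following spaces.

\begin{definition}
For a compact set $K\subset\RR^n$, let $\|\xi\|_K=\sup_{z\in K}|\xi^Tz|$. The spectral Barron space $\cF_s(K)$ has the norm
\[
\|F\|_{\cF_s(K)}=\inf\Big\{\int(1+\|\xi\|_K)^s\dd|\mu|(\xi)\;:\;F(z)=\int e^{i\xi^Tz}\dd\mu(\xi)\text{ for all }z\in K\Big\}.
\]
\end{definition}

A second approach measures the weights of the network directly \cite{Bach,EMW,LMW}.

\begin{definition}
The Barron space $\cB_s(\Omega)$ has the norm
\[
\|f\|_{\cB_s(\Omega)}=\inf\int(\|w\|_\Omega+|b|)^s\dd|\nu|,
\]
where $\nu$ ranges over the representations \eqref{eq:net} with $\varphi=\sigma_s$. For a general activation $\varphi$, the space $\cB^\varphi_s(\Omega)$ is defined in the same way with the weight $(1+\|w\|_\Omega+|b|)^s$.
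\end{definition}

The second norm is the one that controls approximation and generalization under weight constraints. The first is much easier to work with, since it behaves well under products and differentiation. One would therefore like to pass between them without loss. For positive integers $s$ and $\delta\in(0,1)$, Wu \cite{Wu} proved that
\begin{equation}\label{eq:wu}
\delta\|f\|_{\cF_{s-\delta}(\Omega)}\lesssim_s\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cF_{s+1}(\Omega)},
\end{equation}
the upper bound going back to \cite{Bar,KB,Xu}. Already for $s=1$, one can neither take $\delta=0$ in the index on the left \cite{Wu} nor lower the index on the right \cite{CPV}. Thus \eqref{eq:wu} determines the Barron smoothness of a function only up to one full derivative.

\subsection{Our Contribution}
We address two questions. Can the Barron norm be recovered from spectral Barron norms without any loss? And does the loss occur for concrete functions, such as those computed by deep networks?

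The answer to the first question is yes, once one variable is added. Let $J_s=[-1,1]$ if $s$ is an integer and $J_s=[0,1]$ otherwise. Define
\[
\Omega^\sharp=\{(yx,y):x\in\Omega,\ y\in J_s\}\subset\RR^{d+1},\qquad f^\sharp(yx,y)=\sgn(y)\,y^sf(x).
\]

\begin{theorem}\label{thm:cone}
For every $s>0$ and every $f:\Omega\to\RR$, the limit below exists in $[0,\infty]$, and
\[
\|f\|_{\cB_s(\Omega)}\asymp_s\lim_{\delta\to0^+}\delta\|f^\sharp\|_{\cF_{s-\delta}(\Omega^\sharp)}\asymp_s\sup_{0<\delta<s}\delta\|f^\sharp\|_{\cF_{s-\delta}(\Omega^\sharp)}.
\]
\end{theorem}

So the lower bound in \eqref{eq:wu}, applied to $f^\sharp$, characterizes the Barron space. The constants depend on neither $d$ nor $\Omega$. The proof identifies the limit exactly. For example, if $s=1$ and $\Omega=-\Omega$, then
\begin{equation}\label{eq:exact}
\lim_{\delta\to0^+}\delta\|f^\sharp\|_{\cF_{1-\delta}(\Omega^\sharp)}=\frac2\pi\inf\Big\{\int(\|w\|_\Omega+|b|)\dd|\nu|\;:\;f(x)=\int|w^Tx+b|\dd\nu\text{ on }\Omega\Big\}.
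\end{equation}

Wu also asked about activations that are not homogeneous. We call $\varphi\in C^\infty(\RR;\RR)$ a \emph{smooth activation of order $\alpha$} if it is not a polynomial and $|\varphi^{(l)}(t)|\le C_l(1+|t|)^{\alpha-l}$ for all $l\ge0$. The sigmoid, $\tanh$ and the Gaussian have order $0$. Softplus, GELU and SiLU have order $1$. Here we cut off the vertex of the cone and set
\[
\Omega^\flat=\{(yx,y):x\in\Omega,\ \tfrac12\le y\le1\},\qquad f^\flat(yx,y)=f(x),\qquad \|f\|_{\cL_s(\Omega)}:=\|f^\flat\|_{\cF_s(\Omega^\flat)}.
\]

\begin{theorem}\label{thm:smooth}
Let $\varphi$ be a smooth activation of order $\alpha<s$, and let $0<\delta<s$. For every $f:\Omega\to\RR$,
\[
\|f\|_{\cB^\varphi_s(\Omega)}\asymp_{s,\varphi}\|f\|_{\cL_s(\Omega)},\qquad\quad
\delta\|f\|_{\cL_{s-\delta}(\Omega)}\lesssim_s\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cL_s(\Omega)}.
\]
\end{theorem}

Fourier arguments now transfer to networks with dimension-free constants. For instance, $(fg)^\flat=f^\flat g^\flat$, so $\cB^\varphi_s$ is an algebra and $\|fg\|_{\cB_{s-\delta}}\lesssim_{s,\delta}\|f\|_{\cB_s}\|g\|_{\cB_s}$. Some loss is necessary in the last bound, because $\cB_1$ is not an algebra \cite{EW}.

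We turn to the second question. The \emph{globally subanalytic} sets form the smallest collection that contains the semialgebraic sets and the graphs of real-analytic functions restricted to compact boxes, and is closed under Boolean operations, products and projections. A family $(f_\theta)_{\theta\in\Theta}$ of continuous functions is called \emph{subanalytic} if the graph of $(\theta,x)\mapsto f_\theta(x)$ is such a set.

Consider any finite network built from affine maps, ReLU, maxima and real-analytic operations such as products, $\tanh$, GELU or softmax. With inputs and weights $\theta$ in compact boxes, it is a subanalytic family. If all its operations are semialgebraic, the weights need not be bounded.

\begin{theorem}\label{thm:tame}
Let $s>0$.
\begin{enumerate}
\item[(a)] Let $(f_\theta)$ be a subanalytic family on a compact set $\Omega'$ whose interior contains $\Omega$. Then
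\[
\|f_\theta\|_{\cF_s(\Omega)}\lesssim\|f_\theta\|_{\cL_s(\Omega)}\lesssim\|f_\theta\|_{\cF_s(\Omega')},
\]
and consequently, for $0<\delta<s$,
\begin{equation}\label{eq:nogap}
\delta\|f_\theta\|_{\cF_{s-\delta}(\Omega)}\lesssim\|f_\theta\|_{\cB_s(\Omega)}\lesssim\|f_\theta\|_{\cF_s(\Omega')}.
\end{equation}
The constants depend on $s$, the domains and the family, but not on $\theta$ or $\delta$.
\item[(b)] Let $f\in C_c(\RR^d)$ be piecewise polynomial of degree at most $p$ on a simplicial mesh with $n$ vertices, and zero outside the mesh. Then, with constants independent of $d$,
\[
\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cL_s(\Omega)}\lesssim_{s,p}n\int_{\RR^d}(1+\|\xi\|_\Omega)^s|\hat f(\xi)|\dd\xi .
\]
\end{enumerate}
\end{theorem}

In particular, Barron's original first-moment condition already gives a subanalytic function a finite ReLU Barron norm. For general functions this requires two moments. For sigmoidal activations, $\cB^\varphi_s$ and $\cF_s$ locally contain exactly the same subanalytic functions. On a cube we can also reach the boundary.

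\begin{theorem}\label{thm:exponent}
Let $Q=[-1,1]^d$, and let $f$ be continuous and subanalytic on $Q$. There is $s_*(f)\in\mathbb{Q}_{\ge0}\cup\{\infty\}$ such that $f$ belongs to all of $\cF_s(Q)$, $\cL_s(Q)$ and $\cB_s(Q)$ when $0<s<s_*(f)$, and to none of them when $s>s_*(f)$. In a subanalytic family, $s_*(f_\theta)$ takes only finitely many values in each bounded interval.
\end{theorem}

We mention the closest earlier work. On the whole space, ReLU$^s$ representation costs can be expressed through the Radon transform \cite{OWSS,PN}. The link between Fourier transforms of homogeneous functions and superpositions of $|v^Tz|^s$ is classical in convex geometry \cite{Kol}, and Bach \cite{Bach} applied homogenization to networks. The new point in Theorem \ref{thm:cone} is that the spectral norm allows arbitrary extensions off an arbitrary cone, depending on $\delta$, and that these gain nothing in the limit. The form of the limit is reminiscent of the Bourgain--Brezis--Mironescu formula \cite{BBM}. Embeddings between Barron spaces with different activations are studied in \cite{HSSB,LZ}, and comparisons with Besov spaces in \cite{LW}.

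Our proofs use two standard devices: division by the Fourier transform of the activation, as in \cite{SX}, and a ridgelet reproducing formula \cite{Can}. The idea of bounding the oscillation of a parametric integral by o-minimality appears in work on oscillatory integrals \cite{BGZZ}. Fourier transforms of subanalytic functions are studied in depth in \cite{CCMRS}. We are not aware of an earlier use of these tools to compare Barron-type norms.

\paragraph*{Tightness.}
The hat function in \cite{Wu} is semialgebraic and lies in $\cB_1\setminus\cF_1$, so the left side of \eqref{eq:nogap} needs $\delta>0$. The next proposition shows that the index on the right is optimal too. It also shows that the constant must depend on the family, and that the factor $n$ in Theorem \ref{thm:tame}(b) is sharp.

\begin{proposition}\label{pro:tight}
Let $I=[-1,1]$.
\begin{enumerate}
\item[(a)] If $0<r<s$, there is a semialgebraic function in $\cF_r([-2,2])$ that is not in $\cB_s(I)$.
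\item[(b)] Let $0<s<1$ and $n\ge4$. There is a piecewise linear $f_n\in C_c(\RR)$ with $2n+1$ vertices such that $\int(1+|\xi|)^s|\hat f_n|\dd\xi\lesssim_sn^s$ and $\|f_n\|_{\cB_s(I)}\gtrsim_sn^{s+1}$.
\end{enumerate}
\end{proposition}

\section{Proofs}
\paragraph*{Notation.}
Subscripts on $\lesssim$ and $\asymp$ list the parameters on which the constants depend. We use $\hat f(\xi)=(2\pi)^{-d}\int f(x)e^{-i\xi^Tx}\dd x$ and $I=[-1,1]$. Functions and measures may be complex. This does not change the Barron norms of a real function, since one can take real parts.

Write $\bar x=(x,1)$, $v=(w,b)$ and $\|v\|=\sup_{x\in\Omega}|v^T\bar x|$. Then $\|v\|=\|v\|_{\Omega^\sharp}=\|v\|_{\Omega^\flat}$. Since the convex hull of $\Omega$ contains $0$, we have $|b|\le\|v\|$ and $\|w\|_\Omega\le2\|v\|$. Hence
\begin{equation}\label{eq:basic}
\|v\|\le\|w\|_\Omega+|b|\le3\|v\|,\qquad\quad\|f\|_{\cF_s(\Omega)}\le2^s\|f\|_{\cL_s(\Omega)},
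\end{equation}
where the last inequality follows by setting $y=1$. We use three properties of spectral Barron norms.
\begin{enumerate}
\item[(P1)] If a linear map $L$ sends $K$ into $K'$, then $\|F\circ L\|_{\cF_s(K)}\le\|F\|_{\cF_s(K')}$. This holds because $\|L^T\xi\|_K\le\|\xi\|_{K'}$.
\item[(P2)] $\|FG\|_{\cF_s(K)}\le\|F\|_{\cF_s(K)}\|G\|_{\cF_s(K)}$, by convolving the measures.
\item[(P3)] The triangle inequality extends to integrals of functions. Indeed, the measures may be taken on the span of $K$, where a bound on the $s$-th moment gives tightness. The unit ball is therefore a closed convex subset of $C(K)$, and it contains the averages of its elements.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:cone}}
We first identify the activation that appears in the limit. Put
\[
E(u)=\begin{cases}e^{iu},&s\notin\NN,\\ \frac12\big(e^{iu}-(-1)^se^{-iu}\big),&s\in\NN.\end{cases}
\]
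Let $T$ be the sum of the terms of degree less than $s$ in the Taylor series of $E$, and let $R=E-T$. The series has no term of degree $s$. So, with $c=\operatorname{dist}(s,\mathbb Z\setminus\{s\})\in(0,\min(1,s)]$,
\begin{equation}\label{eq:R}
|R(u)|\lesssim_s\min(|u|^{s-c},|u|^{s+c}).
\end{equation}
Define $\kappa(t)=\int_0^\infty R(rt)r^{-s-1}\dd r$. Then
\begin{equation}\label{eq:kappa}
\kappa(t)=\begin{cases}\Gamma(-s)\big(e^{-i\pi s/2}\sigma_s(t)+e^{i\pi s/2}\sigma_s(-t)\big),&s\notin\NN,\\[1mm] \dfrac{\pi i^{s+1}}{2\,s!}\sgn(t)\,t^s,&s\in\NN.\end{cases}
\end{equation}
The first line is the Cauchy--Saalsch\"utz formula for the Gamma function. The second follows from $s$ integrations by parts, using $R^{(s)}(u)=i^{s+1}\sin u$. In both cases $\kappa(yt)=\sgn(y)y^s\kappa(t)$ for $y\in J_s$. Set
\[
\|f\|_\kappa=\inf\Big\{\int\|v\|^s\dd|\nu|\;:\;f(x)=\int\kappa(v^T\bar x)\dd\nu(v)\text{ on }\Omega\Big\}.
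\]

\begin{lemma}\label{lem:kappa}
We have $\|f\|_\kappa\asymp_s\|f\|_{\cB_s(\Omega)}$. Moreover, $\|\cdot\|_\kappa$ is lower semicontinuous under pointwise convergence on $\Omega$.
\end{lemma}

\begin{proof}
By orthogonal projection and homogeneity, we may take $\nu$ on the compact set
\[
S=\{v\in\operatorname{span}\{\bar x:x\in\Omega\}:\|v\|=1\}.
\]
Lower semicontinuity then follows from weak-$*$ compactness and the continuity of $\kappa$.

By \eqref{eq:basic}, the equivalence only requires expressing each activation through the other on $I$. Formula \eqref{eq:kappa} writes $\kappa(t)$ as a combination of $\sigma_s(\pm t)$. If $s\notin\NN$, the linear system for $\kappa(\pm t)$ can be solved for $\sigma_s(\pm t)$, since its determinant is a nonzero multiple of $\sin\pi s$. If $s\in\NN$, then $2\sigma_s(t)=\sgn(t)t^s+t^s$. The polynomial $t^s$ is a combination of $(t+j)^s$, $1\le j\le s+1$, and on $I$ these are constant multiples of $\kappa(t+j)$.
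\end{proof}

The next lemma is the single-neuron estimate of \cite{Wu}, here for real $s$ and with the sharp leading constant.

\begin{lemma}\label{lem:upper}
For $0<\delta<s$, we have $\delta\|f^\sharp\|_{\cF_{s-\delta}(\Omega^\sharp)}\le(1+C_s\delta)\|f\|_\kappa$.
\end{lemma}

\begin{proof}
Split
\[
\kappa(t)=\int_1^\infty E(rt)\frac{\dd r}{r^{s+1}}+\Big(\int_0^1R(rt)\frac{\dd r}{r^{s+1}}-\int_1^\infty T(rt)\frac{\dd r}{r^{s+1}}\Big).
\]
The bracket is an entire function of $t$, so it has finite $\cF_s(I)$ norm. Therefore
\[
\|\kappa\|_{\cF_{s-\delta}(I)}\le\int_1^\infty(1+r)^{s-\delta}\frac{\dd r}{r^{s+1}}+C'_s\le\frac1\delta+C_s.
\]
If $f(x)=\int_S\kappa(v^T\bar x)\dd\nu$, then $f^\sharp(z)=\int_S\kappa(v^Tz)\dd\nu$ on $\Omega^\sharp$. Apply (P1) and (P3).
\end{proof}

For the converse, we average an arbitrary extension over the many scales near the vertex of the cone.

\begin{lemma}\label{lem:lower}
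Let $0<\delta\le c/2$ and $\delta\|f^\sharp\|_{\cF_{s-\delta}(\Omega^\sharp)}<A$. Then there is a function $g$ with
\[
\|g\|_\kappa\le e^{\sqrt\delta}A,\qquad\sup_\Omega|f-g|\lesssim_s\sqrt\delta\,A.
\]
\end{lemma}

\begin{proof}
Choose $\mu$ representing $f^\sharp$ on $\Omega^\sharp$ with $\int(1+\|v\|)^{s-\delta}\dd|\mu|\le A/\delta$. Fix $x\in\Omega$. Then
\[
y^sf(x)=\int E(y\,v^T\bar x)\dd\mu(v),\qquad0\le y\le1.
\]
For integer $s$ this uses $f^\sharp(-z)=-(-1)^sf^\sharp(z)$. Since $\delta<c$, the measure $\mu$ has moments of every integer order less than $s$. We may thus differentiate under the integral to these orders. All the resulting derivatives vanish at $y=0$, as the left side shows. Hence $\int T(y\,v^T\bar x)\dd\mu=0$, and
\begin{equation}\label{eq:ray}
y^sf(x)=\int R(y\,v^T\bar x)\dd\mu(v),\qquad0\le y\le1.
\end{equation}
Frequencies with $\|v\|=0$ contribute nothing here, and we discard them.

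Let $\omega(y)=\min\{1,\sqrt\delta\max(0,\log(1/y))\}$. This function vanishes for $y\ge1$ and is $\sqrt\delta$-Lipschitz in $\log y$. Also
\[
Z:=\int_0^1y^{\delta-1}\omega(y)\dd y\ge\int_{1/\sqrt\delta}^\infty e^{-\delta u}\dd u=e^{-\sqrt\delta}/\delta.
\]
Integrate \eqref{eq:ray} against $y^{\delta-s-1}\omega(y)\dd y$. Write $\rho=\|v\|$ and $\tau=v^T\bar x/\rho\in I$, and substitute $y=r/\rho$. Fubini's theorem applies by \eqref{eq:R}, and gives
\begin{equation}\label{eq:average}
Zf(x)=\int\rho^{s-\delta}\Big(\int_0^\infty R(r\tau)\,r^\delta\omega(r/\rho)\frac{\dd r}{r^{s+1}}\Big)\dd\mu(v).
\end{equation}
Uniformly in $\rho$, we have
\[
|r^\delta\omega(r/\rho)-\omega(1/\rho)|\le|r^\delta-1|+\sqrt\delta\,|\log r|\le2\sqrt\delta\,|\log r|\max(1,r^{c/2}).
\]
Moreover $|R(r\tau)|r^{-s}\lesssim_s\min(r^c,r^{-c})$. So the inner integral in \eqref{eq:average} equals $\omega(1/\rho)\kappa(\tau)+O_s(\sqrt\delta)$. Define
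\[
g(x)=\frac1Z\int\|v\|^{-\delta}\omega(1/\|v\|)\,\kappa(v^T\bar x)\dd\mu(v).
\]
Both claims follow from $Z^{-1}\int\|v\|^{s-\delta}\dd|\mu|\le e^{\sqrt\delta}A$.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:cone}.}
Lemma \ref{lem:lower} and lower semicontinuity give $\|f\|_\kappa\le\liminf_{\delta\to0}\delta\|f^\sharp\|_{\cF_{s-\delta}(\Omega^\sharp)}$. Together with Lemma \ref{lem:upper}, this yields
\[
\lim_{\delta\to0^+}\delta\|f^\sharp\|_{\cF_{s-\delta}(\Omega^\sharp)}=\|f\|_\kappa.
\]
Lemma \ref{lem:upper} also bounds the supremum over $\delta$ by $(1+sC_s)\|f\|_\kappa$. Lemma \ref{lem:kappa} completes the proof. For $s=1$ we have $\kappa(t)=-\frac\pi2|t|$, which gives \eqref{eq:exact}. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}
Suppose that $\ell(x)=w^Tx+b$ maps $\Omega$ into $I$. Then $(x,y)\mapsto(w^Tx+by,y)$ maps $\Omega^\flat$ into $I^\flat$, and (P1) gives
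\begin{equation}\label{eq:ridge}
\|g\circ\ell\|_{\cL_s(\Omega)}\le\|g\|_{\cL_s(I)}.
\end{equation}
Estimates for single neurons thus reduce to one dimension.

\begin{lemma}\label{lem:bump}
\begin{enumerate}
\item[(i)] For smooth $g$, we have $\|g\|_{\cL_s(I)}\lesssim_s\|g\|_{C^{\lceil s\rceil+3}([-2,2])}$.
\item[(ii)] If $\beta$ is a Schwartz function, $\lambda\ge1/2$ and $t_0\in\RR$, then $\|\beta(\lambda(\cdot-t_0))\|_{\cL_s(I)}\le C\lambda^s$. The constant depends only on $s$ and finitely many Schwartz seminorms of $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), multiply $g(u/y)$ by a fixed smooth cutoff that equals $1$ on $I^\flat$ and is supported in $\{|u|<2y,\ 1/4<y<2\}$. The Fourier transform of the product on $\RR^2$ decays to order $\lceil s\rceil+3$.

For (ii), suppose first that $|t_0|>3$. On $[-2,2]$, the $l$-th derivative is at most $\lambda^l\sup_{|t|\ge\lambda}|\beta^{(l)}(t)|\le C$, so (i) applies. Now let $|t_0|\le3$. Take $\vartheta\in C_c^\infty(1/4,2)$ equal to $1$ on $[1/2,1]$. Then $H(u,y)=\beta(u/y)\vartheta(y)$ is a Schwartz function on $\RR^2$, and the function to be estimated on $I^\flat$ is $H(\lambda(u-t_0y),y)$. Its norm is at most
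\[
\int_{\RR^2}(1+4\lambda|\eta_1|+|\eta_2|)^s|\hat H(\eta)|\dd\eta\le C\lambda^s.\qedhere
\]
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:smooth}.}
We first bound the spectral norms by the Barron norms. A smooth dyadic partition of unity gives
\[
\varphi(t)=\sum_{j\ge0}2^{j\alpha}\beta_j(2^{-j}t),
\]
where the $\beta_j$ are supported in $[-2,2]$, have derivatives bounded uniformly in $j$, and vanish on $[-1/2,1/2]$ for $j\ge1$. Write a neuron as $\varphi(\rho\ell)$, where $\rho=\max(1,\|v\|)$ and $|\ell|\le1$ on $\Omega$. Only the terms with $2^j\le2\rho$ contribute. By \eqref{eq:ridge} and Lemma \ref{lem:bump},
\[
\|\varphi(\rho\ell)\|_{\cL_s(\Omega)}\lesssim_{s,\varphi}\sum_{j\ge0}2^{j\alpha}(2^{-j}\rho)^s\lesssim_{s,\varphi}\rho^s.
\]
Integrating over neurons gives $\|f\|_{\cL_s}\lesssim_{s,\varphi}\|f\|_{\cB_s^\varphi}$.

For ReLU$^s$, note that $f^\flat=y^{-s}f^\sharp$ on $\Omega^\flat$, and that $\|y^{-s}\|_{\cF_s(\Omega^\flat)}\lesssim_s1$ by (P1). Hence (P2) and Theorem \ref{thm:cone} give $\delta\|f\|_{\cL_{s-\delta}}\lesssim_s\|f\|_{\cB_s}$.

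For the reverse bounds, let $\varphi$ be either the smooth activation or $\sigma_s$. The distribution $\hat\varphi$ is a smooth function on $(0,\infty)$. For $\sigma_s$ it is a nonzero multiple of $\xi^{-s-1}$ there, and for a smooth activation this follows from the decay of the high derivatives. It does not vanish identically on $(0,\infty)$, because $\varphi$ is real and not a polynomial.

Choose $\lambda>0$ so that the Fourier transform of $\varphi_\lambda=\varphi(\lambda\,\cdot)$ is nonzero at $3/4$. Choose $\chi\in C_c^\infty(1/2,1)$ with integral $1$, supported where $\hat\varphi_\lambda\ne0$. Let $h$ be the Schwartz function with $\hat h=\chi/(2\pi\hat\varphi_\lambda)$. Then $\int\chi(y)e^{iyt}\dd y=(\varphi_\lambda*h)(t)$. If $\mu$ represents $f^\flat$, then for $x\in\Omega$,
\[
f(x)=\int\chi(y)f^\flat(yx,y)\dd y=\iint\varphi\big(\lambda(v^T\bar x-u)\big)h(u)\dd u\dd\mu(v).
\]
By \eqref{eq:basic} and the decay of $h$, this network has cost at most $C_{s,\varphi}\int(1+\|v\|)^s\dd|\mu|$. \qed

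\begin{remark}
For $\lambda\ge1$, a partition of unity splits $e^{i\lambda t}$ on $I$ into $O(\lambda)$ bumps, each of cost $O(\lambda^s)$ by Lemma \ref{lem:bump}. Hence $\|f\|_{\cL_s}\lesssim_s\|f\|_{\cF_{s+1}}$. With \eqref{eq:basic}, this recovers \eqref{eq:wu} for all real $s>0$, as conjectured in \cite{Wu}. It also shows that the lost derivative counts oscillations, which is the idea behind the next proof.
\end{remark}

\subsection{Proof of Theorem \ref{thm:tame}}
Fix an integer $k>s$. Say that $G:\RR\to\mathbb C$ is \emph{$N$-monotone} if, for each of $\operatorname{Re}G$ and $\operatorname{Im}G$, the line can be divided into at most $N$ intervals on which that function is monotone.

\begin{lemma}\label{lem:1d}
Let $a:[0,\infty)\to\mathbb C$ be continuous with polynomial growth. Suppose that
\[
G_\varepsilon(t)=\int_0^\infty r^ke^{-\varepsilon r}a(r)e^{irt}\dd r
\]
is $N$-monotone for every $\varepsilon>0$. Then
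\begin{equation}\label{eq:twosided}
\frac{2\pi}e\int_1^\infty r^s|a(r)|\dd r\le\int_0^1\varepsilon^{k-s-1}\|G_\varepsilon'\|_{L^1(\RR)}\dd\varepsilon\le4N\,\Gamma(k-s)\int_0^\infty r^s|a(r)|\dd r.
\end{equation}
If these quantities are finite, then $g(t)=\int_0^\infty a(r)e^{irt}\dd r$ satisfies
\[
\|g\|_{\cL_s(I)}\lesssim_{s,k}N\int_0^\infty(1+r)^s|a(r)|\dd r.
\]
\end{lemma}

\begin{proof}
By $N$-monotonicity,
\[
\|G'_\varepsilon\|_{L^1}\le4N\sup|G_\varepsilon|\le4N\int_0^\infty r^ke^{-\varepsilon r}|a(r)|\dd r.
\]
Integration in $\varepsilon$ gives the right inequality in \eqref{eq:twosided}. Fourier inversion gives $2\pi r^{k+1}e^{-\varepsilon r}|a(r)|\le\|G_\varepsilon'\|_{L^1}$. Taking $r=1/\varepsilon$ and integrating gives the left inequality.

Next choose $0\le\chi\in C_c^\infty(1/2,1)$ such that $M(r)=\int_0^ry^ke^{-y}\chi(y)\dd y$ equals $1$ for $r\ge1$. Let $\psi(t)=\int\chi(y)e^{iyt}\dd y$. Then
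\[
\int\psi\Big(\frac{t-u}\varepsilon\Big)G'_\varepsilon(u)\dd u=2\pi i\int_0^\infty\varepsilon\chi(\varepsilon r)\,r^{k+1}e^{-\varepsilon r}a(r)e^{irt}\dd r.
\]
Multiplying by $\varepsilon^{k-1}$ and integrating over $0<\varepsilon<1$, we obtain
\[
g(t)=\int_0^1(1-M(r))a(r)e^{irt}\dd r+\frac1{2\pi i}\int_0^1\varepsilon^{k-1}\int\psi\Big(\frac{t-u}\varepsilon\Big)G'_\varepsilon(u)\dd u\dd\varepsilon.
\]
Every derivative of the first term is bounded by $\int_0^1|a|$, so Lemma \ref{lem:bump}(i) applies to it. By Lemma \ref{lem:bump}(ii) and (P3), the norm of the second term is at most a constant times the middle integral in \eqref{eq:twosided}.
\end{proof}

We apply this along each ray in frequency space. For $f\in C_c(\RR^d)$ and a Euclidean unit vector $w$, set
\begin{equation}\label{eq:G}
G_{w,\varepsilon}(t)=\int_0^\infty r^{d-1+k}e^{-\varepsilon r}\hat f(rw)e^{irt}\dd r=\frac{(d+k-1)!}{(2\pi)^d}\int_{\RR^d}\frac{f(x)\dd x}{\big(\varepsilon-i(t-w^Tx)\big)^{d+k}}.
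\end{equation}

\begin{lemma}\label{lem:rays}
Suppose that $G_{w,\varepsilon}$ is $N$-monotone for almost every $w$ and all $\varepsilon>0$. Then
\[
\|f\|_{\cL_s(\Omega)}\lesssim_{s,k}N\int_{\RR^d}(1+\|\xi\|_\Omega)^s|\hat f(\xi)|\dd\xi.
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite. In polar coordinates, $f(x)=\int_{\mathbb S^{d-1}}g_w(w^Tx)\dd w$, where $g_w(t)=\int_0^\infty r^{d-1}\hat f(rw)e^{irt}\dd r$. The hypothesis of Lemma \ref{lem:1d} is invariant under dilations of $t$. Apply that lemma to $t\mapsto g_w(\|w\|_\Omega t)$ and use \eqref{eq:ridge}. This gives
\[
\|g_w(w^T\cdot)\|_{\cL_s(\Omega)}\lesssim_{s,k}N\int_0^\infty(1+r\|w\|_\Omega)^s|\hat f(rw)|r^{d-1}\dd r.
\]
If $\|w\|_\Omega=0$, the function is constant on $\Omega$ and the bound is trivial. Now integrate over $w$.
\end{proof}

It remains to bound $N$. A function is \emph{constructible} if it is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions. We use three known results, in which $\theta$ ranges over a globally subanalytic set.
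\begin{enumerate}
\item[(C1)] If $H(\theta,z)$ is constructible and integrable in $z\in\RR^n$ for every $\theta$, then $\int H(\theta,z)\dd z$ is constructible \cite{CLR,CM1}.
\item[(C2)] If $H(\theta,t)$ is constructible and $t\in\RR$, then the number of intervals of monotonicity of $H(\theta,\cdot)$ is bounded independently of $\theta$. This holds because $H$ is definable in the o-minimal structure $\RR_{\mathrm{an},\exp}$ \cite{DMM}.
\item[(C3)] If $U$ and $H$ are constructible, then the sets $\{r>0:\int|U(\theta,z)|^r|H(\theta,z)|\dd z<\infty\}$ form a finite collection of intervals, possibly empty, with rational or infinite endpoints. This is the structure theorem for Lebesgue classes in \cite{CM2}, with $q=1$.
\end{enumerate}

\begin{lemma}\label{lem:N}
Let $(f_\theta)$ be a subanalytic family in $C_c(\RR^d)$. The real and imaginary parts of $G_{w,\varepsilon}(t)$ and $\partial_tG_{w,\varepsilon}(t)$ are constructible in $(\theta,w,\varepsilon,t)$. There is one $N$ such that $G_{w,\varepsilon}$ is $N$-monotone for all $\theta$, $w$ and $\varepsilon>0$.
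\end{lemma}

\begin{proof}
The real and imaginary parts of the last integrand in \eqref{eq:G} are products of $f_\theta$ with rational functions. They are integrable in $x$ since $\varepsilon>0$. The same holds after differentiation in $t$. Apply (C1), and then (C2) with parameters $(\theta,w,\varepsilon)$.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:tame}.}
(a) Choose a piecewise polynomial cutoff $\chi$ that equals $1$ on $\Omega$, is supported in the interior of $\Omega'$, and satisfies $\int(1+|\xi|)^s|\hat\chi|<\infty$. A sum of tensor-product B-splines of high order on a fine grid will do. Then $(\chi f_\theta)$, extended by zero, is a subanalytic family in $C_c(\RR^d)$.

If $\mu$ represents $f_\theta$ on $\Omega'$, then $\widehat{\chi f_\theta}=\hat\chi*\mu$. Since $\Omega'$ has interior, $\|\xi\|_{\Omega'}\asymp|\xi|$. It follows that
\[
\int(1+|\xi|)^s|\widehat{\chi f_\theta}(\xi)|\dd\xi\lesssim\|f_\theta\|_{\cF_s(\Omega')}.
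\]
Lemmas \ref{lem:rays} and \ref{lem:N} now give $\|f_\theta\|_{\cL_s(\Omega)}\lesssim\|f_\theta\|_{\cF_s(\Omega')}$. The other inequalities follow from \eqref{eq:basic} and Theorem \ref{thm:smooth}.

(b) Take $k=\max(p,\lfloor s\rfloor)+1$. The Fourier transform of the indicator of a simplex with vertices $x_0,\dots,x_d$ is a constant multiple of
\[
\sum_{j=0}^d\frac{e^{-i\xi^Tx_j}}{\prod_{l\ne j}\xi^T(x_l-x_j)}.
\]
Differentiate at most $p$ times in $\xi$ and sum over the mesh. For almost every $w$, this gives
\[
\hat f(rw)=\sum_{j=1}^n\sum_{l=0}^pc_{jl}(w)\,r^{-d-l}e^{-irw^Tx_j},
\]
where $x_1,\dots,x_n$ are now the vertices of the mesh. Hence $G_{w,\varepsilon}(t)$ is a linear combination of the functions $(\varepsilon-i(t-w^Tx_j))^{-(k-l)}$. Its real and imaginary parts are rational functions of degree at most $2nk$ without real poles. So it is $4nk$-monotone, and Lemma \ref{lem:rays} and Theorem \ref{thm:smooth} apply. \qed

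\subsection{Proof of Theorem \ref{thm:exponent}}
A nearly optimal extension of a subanalytic function need not be subanalytic. On the cube, reflection gives an extension that is subanalytic and loses only logarithms.

\begin{lemma}\label{lem:ext}
For each integer $k\ge1$, there is a linear extension operator $X:C(Q)\to C_c(\RR^d)$ that preserves subanalytic families and satisfies
\[
\int(1+|\eta|)^r|\widehat{Xf}(\eta)|\dd\eta\lesssim_{d,k,r,s}\|f\|_{\cF_s(Q)},\qquad0\le r<\min(s,k).
\]
\end{lemma}

\begin{proof}
Let $d=1$ first. Choose $c_1,\dots,c_{k+1}$ with $\sum_jc_j(-j)^l=1$ for $0\le l\le k$. For $0\le u\le1/(k+1)$, use the Hestenes reflection
\[
f(\pm(1+u)):=\sum_jc_jf(\pm(1-ju)).
\]
Then multiply by a piecewise polynomial $C^{k+1}$ cutoff that equals $1$ on $I$ and is supported in the enlarged interval. This defines $X$.

Let $e_\xi(t)=e^{i\xi t}$. The function $Xe_\xi$ is $C^k$. For $l\in\{0,k\}$, its $l$-th derivative is a sum of $O_k(1)$ terms $q(t)e^{i\lambda t}$. Here $\lambda\in\{\xi,-\xi,\dots,-(k+1)\xi\}$, and $q$ is supported in $[-2,2]$ with total variation $O_k((1+|\xi|)^l)$. Therefore
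\[
|\widehat{Xe_\xi}(\eta)|\lesssim_k\min\Big\{1,\frac{(1+|\xi|)^k}{|\eta|^k}\Big\}\sum_\lambda\frac1{1+|\eta-\lambda|}.
\]
For $0\le r<k$, it follows that $\int(1+|\eta|)^r|\widehat{Xe_\xi}|\dd\eta\lesssim_{k,r}(1+|\xi|)^r\log(2+|\xi|)$.

In dimension $d$, apply this operator in each coordinate. Since $(1+|\eta|)^r\lesssim_{d,r}\sum_j(1+|\eta_j|)^r$, the same bound holds with $\log^d(2+|\xi|)$. This is $O((1+|\xi|)^s)$ when $r<s$. Integrate against a measure representing $f$.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:exponent}.}
Define $s_*=\sup\{s>0:f\in\cF_s(Q)\}$, with $\sup\emptyset=0$. By Theorem \ref{thm:smooth} and \eqref{eq:basic}, we have $\cL_s\subset\cB_s\subset\cF_{s-\delta}$. So $f$ lies in none of the three spaces when $s>s_*$.

Fix an integer $k\ge1$. Since $Xf$ extends $f$, Lemma \ref{lem:ext} gives
\begin{equation}\label{eq:sstar}
\min(s_*,k)=\sup\Big\{r\in(0,k):\int(1+|\xi|)^r|\widehat{Xf}(\xi)|\dd\xi<\infty\Big\}.
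\end{equation}
For $0<r<\min(s_*,k)$, Lemmas \ref{lem:rays} and \ref{lem:N}, applied to $Xf$, show that $f\in\cL_r(Q)\subset\cB_r(Q)\cap\cF_r(Q)$. As $k$ is arbitrary, this holds for all $0<r<s_*$.

It remains to determine the possible values of $s_*$. Form $G_{w,\varepsilon}$ from $Xf$ and integrate \eqref{eq:twosided} over $w$. For $0<r<k$, the integral in \eqref{eq:sstar} is finite if and only if
\[
\int_0^1\int_{\mathbb S^{d-1}}\int_\RR\varepsilon^{-r}\,\big|\varepsilon^{k-1}\partial_tG_{w,\varepsilon}(t)\big|\dd t\dd w\dd\varepsilon<\infty.
\]
We may replace the sphere by the shell $1\le|w|\le2$, using $w/|w|$ in the integrand. Apply (C3) with $U=1/\varepsilon$, and with $H$ the real or the imaginary part of $\varepsilon^{k-1}\partial_tG$, both extended by zero. These functions are constructible by Lemma \ref{lem:N}. Thus $\min(s_*,k)$ is rational, and it takes finitely many values in a subanalytic family. Since $k$ is arbitrary, the theorem follows. \qed

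\subsection{Proof of Proposition \ref{pro:tight}}
\begin{proof}
(a) Take a rational $\gamma\in(r,s)$. The semialgebraic function $\sigma_\gamma$ lies in $\cB_\gamma([-2,2])\subset\cF_r([-2,2])$. For a non-integer $\gamma'\in(\gamma,s)$, we have $\cB_s(I)\subset\cF_{\gamma'}(I)\subset C^{\gamma'}(I)$. This H\"older space does not contain $\sigma_\gamma$.

(b) Let $\Lambda(x)=\max(0,1-|x|)$ and
\[
f_n(x)=\sum_{|j|<n}(-1)^j\Big(1-\frac{|j|}n\Big)\Lambda(nx-j).
\]
Then $\hat f_n(\xi)=n^{-1}\hat\Lambda(\xi/n)K_n(\xi/n+\pi)$, where the Fej\'er kernel $K_n\ge0$ has integral $2\pi$ over each period. Since $|\hat\Lambda(\eta)|\lesssim(1+|\eta|)^{-2}$ and $s<1$, the first bound follows.

Let $Df(x)=f(x+1/n)-2f(x)+f(x-1/n)$. The function $Df_n$ is linear between consecutive points $j/n$, and $|Df_n(j/n)|\ge1$ for $|j|\le n/2$. Hence $\|Df_n\|_{L^1([-1/2,1/2])}\gtrsim1$. On the other hand, second differences of $\sigma_s$ are integrable for $s<1$, and scaling gives
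\[
\|D[\sigma_s(w\,\cdot+b)]\|_{L^1(\RR)}=C_s|w|^sn^{-s-1}.
\]
Integrating over any representation of $f_n$ on $I$ yields $1\lesssim_sn^{-s-1}\|f_n\|_{\cB_s(I)}$.
\end{proof}

\section{Concluding Remark}
The Barron norm of a function is determined, up to dimension-free constants, by the spectral Barron norms of its homogeneous extension. The derivative lost in the direct comparison comes from unbounded oscillation along single directions, and subanalytic functions cannot oscillate in this way.

Two questions remain. Theorem \ref{thm:tame}(a) enlarges the domain, and Theorem \ref{thm:exponent} is proved only for cubes. We do not know whether the critical exponents agree on every compact subanalytic domain, even the ball. Also, the constant in Theorem \ref{thm:tame}(a) is not explicit and may depend on the dimension. An explicit bound on $N$ in Lemma \ref{lem:N}, in terms of the size of a network, would extend part (b) to general architectures.

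\end{document}
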